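# A SHORT PROOF THAT DISTANCES DETERMINE THE SHAPE OF A 2D GAUSSIAN MIXTURE WITH FIVE OR MORE GENERIC MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boutin and Comer stated that a planar Gaussian mixture with generic means is determined among such mixtures, up to a rigid transformation, by the law of the distance between two independent samples. We give a short, self-contained proof for five or more components, with arbitrary positive weights and arbitrary positive definite covariances. It uses one differentiation argument and two substitutions in complex coordinates, and it includes a proof of the underlying theorem on planar point-sets. The restriction on the number of components is necessary: the statement is immediate for one component, and we show that it is false for two, three and four.

***Index Terms***— Shape, Gaussian mixtures, distribution of distances, identifiability.

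## 1. INTRODUCTION

Comparing two objects described by landmarks usually requires matching the landmarks and aligning them. Both tasks can be avoided by comparing unlabeled distances, since Boutin and Kemper [1, 2] showed that these determine a generic planar point-set. Noisy landmarks are naturally modeled by a Gaussian mixture, and Boutin and Comer [3, Theorem 2] stated the corresponding result for planar mixtures with generic means. A result for generic mixtures is also reported by Santos-Villalobos and Boutin [4], of which we have seen only the abstract. Boutin, King and Walther [5] later treated identity covariances in higher dimensions, using power sums together with [1].

The argument of [3] expands a moment generating function over pairs of components, and so does ours. In [3], three steps follow. The terms are asserted to be linearly independent by a power series expansion, which is not carried out. The means are recovered from the Boutin–Kemper theorem, whose proofs in [1, 2] use the second fundamental theorem of invariant theory and an analysis of the monomials in a determinantal ideal. Finally, a nonlinear system for the weights and covariances is asserted to have a unique solution.

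We replace each step by an elementary argument, given in full. The terms are matched by differentiating and counting. The point-set theorem is reduced to one substitution and two numerical 3 × 3 determinants. The covariances are recovered from linear equations, whose rank is found by a second substitution.

The last step also shows that **the theorem of [3] is false as printed for two, three and four components**, however generic the means are. We prove it for every other number of components. As in [3], only the means are required to be generic, in the sense of avoiding the zero set of a nonzero polynomial. The proof occupies Sections 2 and 3. Section 4, which the proof does not use, gives the counterexamples and shows what remains true for small mixtures.

## 2. THE CASE OF POINT-SETS

Let $p_1,\dots,p_n\in\mathbb R^2$ and $\Delta_{ij}=\|p_i-p_j\|^2$. The multiset of the $\Delta_{ij}$ with $i<j$ is the *bag of distances*. Rigid transformations include reflections. We need two properties of a point-set.

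**(A)** The $\Delta_{ij}$, $i<j$, are nonzero and distinct, and every set of $n$ points in the plane with the same bag of distances is obtained from this one by a relabeling and a rigid transformation.

**(B)** If $D_1,\dots,D_n$ are real symmetric $2\times2$ matrices of trace zero and
$$(p_i-p_j)^T(D_i+D_j)(p_i-p_j)=0\quad\text{for all } i<j,\tag{1}$$
then every $D_i$ is zero.

**Theorem 1.** *For every $n$, property (A) holds outside the zero set of a nonzero real polynomial in the $2n$ coordinates. For $n\ge5$, there is a nonzero real polynomial $f$ such that both (A) and (B) hold whenever $f(p_1,\dots,p_n)\ne0$.*

The first assertion is the planar theorem of Boutin and Kemper. The use of Gram determinants and of stars below follows [1, 2], while the substitution replaces their ideal theory. We shall repeatedly use an evident fact:
$$\text{if } u_i+u_j=0 \text{ for all } i\neq j \text{ in a set of at least three indices, then all these } u_i \text{ vanish.}\tag{2}$$

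*Proof.* Write $p_j=(x_j,y_j)$ and pass to the classical isotropic coordinates (used in rigidity theory in [6], for example):
$$z_j=x_j+\sqrt{-1}\,y_j,\qquad w_j=x_j-\sqrt{-1}\,y_j,\qquad \Delta_{ij}=(z_i-z_j)(w_i-w_j).$$
This change of variables is invertible over $\mathbb C$. To show that a polynomial in the coordinates is nonzero, we may therefore give the $z_j$ and $w_j$ *independent* values.

*Property (A).* Call a pair of distinct indices an *edge*, and call the $n-1$ edges containing a given index its *star*. For an array $d$ indexed by edges, with $d_{aa}=0$, and distinct indices $h,i,j,k$, put
$$G_{hijk}(d)=\det\,(d_{ha}+d_{hb}-d_{ab})_{a,b\in\{i,j,k\}}.$$
This vanishes on the squared distances of any planar point-set, because the matrix is then twice the Gram matrix of three vectors in $\mathbb R^2$. On the indicator array of two disjoint edges $\{hi,jk\}$, and on that of a triangle $\{ij,ik,jk\}$, its values are respectively
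$$\det\begin{pmatrix}2&1&1\\1&0&-1\\1&-1&0\end{pmatrix}=-4,\qquad \det\begin{pmatrix}0&-1&-1\\-1&0&-1\\-1&-1&0\end{pmatrix}=-2.\tag{3}$$

For a permutation $\varphi$ of the edges, let $\Delta^\varphi$ be the array with $\Delta_e$ in position $\varphi(e)$. We claim that if all the polynomials $G_{hijk}(\Delta^\varphi)$ vanish identically, then $\varphi$ is induced by a relabeling of the points. For $n\le3$ every $\varphi$ is so induced, so let $n\ge4$.

Fix an index $v$, and set $z_v=1$, $w_v=0$ and $z_j=0$ for $j\ne v$. Then $\Delta_{vj}=-w_j$ is arbitrary, and $\Delta$ vanishes off the star of $v$. Hence $\Delta^\varphi$ can be made the indicator of any subset of the image of this star. By (3), that image contains neither two disjoint edges nor a triangle. Its $n-1$ edges thus share an index $\pi(v)$, and form the star of $\pi(v)$. Distinct stars have distinct images, so $\pi$ is a permutation. The edge $uv$ is the intersection of the stars of $u$ and $v$, so $\varphi(uv)=\pi(u)\pi(v)$, as claimed.

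For each $\varphi$ not induced by a relabeling, choose a nonzero polynomial $G_{hijk}(\Delta^\varphi)$. Multiply these together with all the $\Delta_e$ and all the $\Delta_e-\Delta_{e'}$, $e\ne e'$. Suppose the product is nonzero at $p_1,\dots,p_n$. A point-set with the same bag has distance array $\Delta^\varphi$ for some $\varphi$, and every $G_{hijk}$ vanishes on this array. So $\varphi$ is induced by a relabeling. After relabeling, the vectors $p_i-p_1$ of the two sets have the same Gram matrix, and hence differ by an orthogonal map. This proves (A).

*Property (B).* A traceless quadratic form is a combination of $x^2-y^2$ and $xy$, so it can be written $az^2+bw^2$. Thus (1) becomes
$$(a_i+a_j)(z_i-z_j)^2+(b_i+b_j)(w_i-w_j)^2=0\quad\text{for all } i<j.\tag{4}$$
It suffices to find one choice of $z,w$ for which (4) forces all $a_i,b_i\in\mathbb C$ to vanish. Some $2n\times2n$ minor $g$ of the system is then a nonzero polynomial, and we take $f$ to be $|g|^2$ times the product above.

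Choose $z_1=1$, $z_2=-1$, $z_3=\dots=z_n=0$, and $w_j=j$ for all $j$. The equations with $i,j\ge3$ give $b_i+b_j=0$. Since $n\ge5$, (2) yields $b_j=0$ for $j\ge3$. The equations for the edges $1j$ and $2j$ now read
$$a_1+a_j+b_1(j-1)^2=0,\qquad a_2+a_j+b_2(j-2)^2=0\qquad(j\ge3).$$
Subtracting, we see that $a_1-a_2+b_1(s-1)^2-b_2(s-2)^2$ vanishes at $s=3,4,5$, and hence identically in $s$. Therefore $b_1=b_2=0$ and $a_1=a_2$. The edge $12$ gives $a_1+a_2=0$, so $a_1=a_2=0$, and then every $a_j$ is zero. ∎

We call a point-set *generic* if it satisfies (A) and (B). In [3], genericity is defined by an unspecified polynomial whose nonvanishing guarantees reconstruction from the bag of distances. Our $f$ is such a polynomial, and Proposition 1 below shows that (B) cannot be avoided.

## 3. FAITHFULNESS OF THE DISTRIBUTION OF DISTANCES

Consider a Gaussian mixture $\rho=\sum_{i=1}^n\alpha_i\rho_i$ on $\mathbb R^2$. Here $\rho_i$ has mean $\mu_i$ and positive definite covariance $\Sigma_i$, and the weights $\alpha_i$ are positive with sum 1. The *distribution of distances* of $\rho$ is the law of $\Delta=\|X-Y\|^2$, where $X$ and $Y$ are independent with density $\rho$. Bars denote the corresponding quantities for a second mixture.

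**Theorem 2.** *Let $\rho$ be a Gaussian mixture with $n\ge5$ components and generic means. Let $\bar\rho$ be a Gaussian mixture which either has generic means or has at most $n$ components. Then $\rho$ and $\bar\rho$ have the same distribution of distances if and only if*
$$\rho(x)=\bar\rho(Ux+T)$$
*for some orthogonal matrix $U\in\mathbb R^{2\times2}$ and some $T\in\mathbb R^2$.*

The proof uses a classical fact of differential algebra, which we include with its standard proof. Following the terminology of [7], a nonzero meromorphic function $F$ on a disc is *hyperexponential* if $F'/F$ is rational. Two such functions are *similar* if their quotient is rational.

**Lemma 1.** *If a finite sum of hyperexponential functions is zero, then its terms in each similarity class sum to zero.*

*Proof.* Quotients and nonzero rational multiples of hyperexponential functions are hyperexponential. Add up each class and discard the zero sums. If anything remains, there is a relation $F_1+\dots+F_k=0$ among pairwise dissimilar hyperexponential functions. Take such a relation with $k$ minimal; clearly $k\ge2$. Divide by $F_k$ and differentiate. For $i<k$, the function $F_i/F_k$ is not constant, so its derivative is a nonzero rational multiple of it. We obtain a relation of the same kind with $k-1$ terms, a contradiction. ∎

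*Proof of Theorem 2.* Rigid transformations preserve distances, which gives one direction. Conversely, suppose that the distributions of distances agree. If both mixtures have generic means we may exchange them, so we can assume $\bar n\le n$ in all cases.

When $X$ and $Y$ come from components $i$ and $j$, their difference is Gaussian with mean $m_{ij}=\mu_i-\mu_j$ and covariance $S_{ij}=\Sigma_i+\Sigma_j$. For a real Gaussian variable $\xi$ with mean $m$ and variance $s$, completing the square gives
$$E\,e^{t\xi^2/2}=(1-ts)^{-1/2}\exp\frac{tm^2}{2(1-ts)}.$$
Applying this in an orthonormal eigenbasis of $S_{ij}$, we get, on a small disc about $t=0$,
$$M(t):=E\,e^{t\Delta/2}=\sum_{i\le j}M_{ij}(t),\qquad M_{ij}(t)=\frac{c_{ij}\,e^{R_{ij}(t)/2}}{\sqrt{\det(I-tS_{ij})}}.\tag{5}$$
Here $c_{ii}=\alpha_i^2$, $c_{ij}=2\alpha_i\alpha_j$ for $i<j$, and $R_{ij}$ is the rational function
$$R_{ij}(t)=t\,m_{ij}^T(I-tS_{ij})^{-1}m_{ij}=\|m_{ij}\|^2\,t+(m_{ij}^TS_{ij}m_{ij})\,t^2+\cdots.\tag{6}$$

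*Matching the terms.* All terms of $M-\bar M=0$ are hyperexponential, and similar terms have the same $R$. Indeed, if two terms with exponents $R/2$ and $\tilde R/2$ are similar, squaring their quotient shows that $q=e^{R-\tilde R}$ is rational. Any complex zero or pole of $q$ would be a simple pole of $q'/q=(R-\tilde R)'$, and the derivative of a rational function has no simple pole. So $R-\tilde R$ is constant, and it vanishes at $0$.

By (A) and (6), the $\binom n2$ terms $M_{ij}$ with $i<j$ therefore lie in distinct classes, none of which contains a diagonal term $M_{kk}$ or $\bar M_{kk}$. By Lemma 1, each of these classes contains some $\bar M_{kl}$ with $k<l$. There are at most $\binom n2$ such terms. Hence $\bar n=n$, each of these classes contains exactly one of them, and for that one
$$M_{ij}=\bar M_{kl},\qquad R_{ij}=\bar R_{kl}.\tag{7}$$

*Recovering the means.* By (6) and (7), the two sets of means have the same bag of distances. By (A), we can relabel the components of $\bar\rho$ and move it rigidly so that $\bar\mu_i=\mu_i$ for all $i$. This only relabels the terms of $\bar M$. As the distances are distinct, (7) now holds with $(k,l)=(i,j)$.

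*Recovering the weights and covariances.* Evaluating (7) at $t=0$ gives $c_{ij}=\bar c_{ij}$. So (5) and (6) yield, for all $i<j$,
$$\alpha_i\alpha_j=\bar\alpha_i\bar\alpha_j,\qquad \det(I-tS_{ij})=\det(I-t\bar S_{ij}),\qquad m_{ij}^TS_{ij}m_{ij}=m_{ij}^T\bar S_{ij}m_{ij}.\tag{8}$$
The first equation and (2), applied to $\log(\bar\alpha_i/\alpha_i)$, give $\bar\alpha_i=\alpha_i$. Put $D_i=\bar\Sigma_i-\Sigma_i$. The coefficient of $t$ in the second equation gives $\operatorname{tr}D_i+\operatorname{tr}D_j=0$, so every $D_i$ is traceless by (2). The third equation is (1) for the means. By (B), every $D_i$ is zero, and the two mixtures coincide. ∎

For two single Gaussians the conclusion is immediate, because $M(t)=\det(I-2t\Sigma_1)^{-1/2}$ determines the eigenvalues of $\Sigma_1$.

## 4. LIMITS OF THE REPRESENTATION

We now show that the cases left out above are cases in which the statement fails. We use the theorem of Yakowitz and Spragins [8] that distinct multivariate Gaussian densities are linearly independent. It implies that a rigid transformation between two mixtures, each with distinct means, sends every component to a component of the same weight.

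**Proposition 1.** *Let $\mu_1,\dots,\mu_n$ be distinct and not all collinear. If (B) fails, there are two mixtures with these means which have the same distribution of distances but different shapes. This always happens for $n=3$ and $n=4$.*

*Proof.* For $n=3,4$, system (1) has $\binom n2$ equations in $2n>\binom n2$ unknowns, so (B) fails.

Let $(D_i)$ be a nonzero solution of (1), scaled so that all $I\pm D_i$ are positive definite. Take $\Sigma_i=I+D_i$ and $\bar\Sigma_i=I-D_i$, with the same pairwise distinct weights in both mixtures.

For each $i\le j$ there is an orthonormal basis in which the traceless matrix $D_i+D_j$ has zero diagonal and $m_{ij}$ lies on the first axis. For $i<j$ this is (1). For $i=j$ we have $m_{ii}=0$, and we take any direction on which the quadratic form of $D_i$ vanishes. Reflection in the first axis fixes $m_{ij}$ and carries $S_{ij}$ to $\bar S_{ij}$. Hence $M_{ij}=\bar M_{ij}$, and the distributions of distances agree.

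A rigid transformation between the mixtures would fix every mean, because the weights are distinct. It would then be the identity, forcing every $D_i$ to be zero. ∎

For a concrete example, take the means $(0,0),(1,0),(0,2)$, the weights $\frac16,\frac13,\frac12$, and
$$\Sigma_1=\begin{pmatrix}1&\pm\frac12\\ \pm\frac12&1\end{pmatrix},\qquad \Sigma_2=\Sigma_3=I.$$
The two signs give different shapes with the same distribution of distances.

For $n\geq4$, the point-sets at which the polynomial constructed in [1] is nonzero are noncollinear and satisfy (A); see Theorem 1.6, its proof, and Lemma 1.8 in the arXiv version. Among those point-sets, Theorem 2 therefore covers *every* set of means for which the statement of [3] holds for all weights and covariances.

With two components, the statement fails even for generic weights and covariances.

**Proposition 2.** *Let $n=2$, $\alpha_1\ne\alpha_2$ and $\Sigma_1\Sigma_2\ne\Sigma_2\Sigma_1$. Suppose that $m_{12}$ is nonzero and is not an eigenvector of $S_{12}$. Then some mixture with the same means has the same distribution of distances as $\rho$ but a different shape.*

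*Proof.* Let $Q$ be the reflection in an eigenline of $S_{12}$. Keep the means and weights, and set $\bar\Sigma_i=Q\Sigma_iQ$. Then $\bar S_{12}=S_{12}$, and $\bar\Sigma_i$ has the eigenvalues of $\Sigma_i$. So $\bar M=M$ by (5).

A rigid transformation between the mixtures would fix both means, and its linear part would commute with $S_{12}$. The reflection in the line of $m_{12}$ does not commute with $S_{12}$, so the transformation would be the identity. Then $\Sigma_1$ and $\Sigma_2$ would both commute with $Q$. They would both be diagonal in its eigenbasis, and so would commute with each other, a contradiction. ∎

With three or four components, faithfulness is restored if the covariances are generic too.

**Proposition 3.** *Fix $n\ge3$ means satisfying (A), no three of them collinear. If $(\Sigma_1,\dots,\Sigma_n)$ lies outside the zero set of a certain nonzero polynomial, then, whatever the weights, every mixture with at most $n$ components and the same distribution of distances as $\rho$ has the shape of $\rho$.*

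*Proof.* We may require the $2n$ eigenvalues of the $\Sigma_i$ to be distinct, and likewise their $n$ traces. The proof of Theorem 2 uses only (A) and $n\ge3$ until its last sentence. We may thus assume that the means, weights and traces agree, that (8) holds, and that $\sum_iM_{ii}=\sum_i\bar M_{ii}$.

For $i\ne j$, the function $(M_{ii}/M_{jj})^2$ has a simple zero, so the $M_{ii}$ are pairwise dissimilar. By Lemma 1 and counting, each $M_{ii}$ equals some $\bar M_{kk}$. The traces force $k=i$, so $\det\bar\Sigma_i=\det\Sigma_i$.

By (8), in an orthonormal basis with first vector along $m_{ij}$, the matrices $S_{ij}$ and $\bar S_{ij}$ differ at most in the sign of the off-diagonal entry. Thus $\bar S_{ij}=\tau_{ij}S_{ij}$, where $\tau_{ij}$ is either the identity or conjugation by the reflection in the line of $m_{ij}$. For distinct $i,j,k$, put $(V_1,V_2,V_3)=(S_{ij},S_{ik},-S_{jk})$, an invertible linear function of $(\Sigma_i,\Sigma_j,\Sigma_k)$. Since $V_1+V_2+V_3=2\Sigma_i$, we have
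$$\det(\tau_{ij}V_1+\tau_{ik}V_2+\tau_{jk}V_3)=\det(V_1+V_2+V_3).\tag{9}$$

Suppose one of these three maps is not the identity. Then two of them, say $\tau$ and $\tau'$, differ on symmetric matrices. Indeed, two reflections act alike only if their axes are parallel or perpendicular, which cannot hold for all pairs of sides of a triangle. Choose a symmetric $W$ with $\tau W\ne\tau'W$, and substitute $W$, $-W$ and $0$ for the arguments of $\tau$, $\tau'$ and the third map. The right side of (9) is zero. The left side is the determinant of a nonzero traceless symmetric matrix, which is negative. So (9) is a nontrivial polynomial equation in the covariances.

There are finitely many such equations. When the covariances satisfy none of them, every $\tau_{ij}$ is the identity, and $\bar\Sigma_i=\Sigma_i$ by (2). ∎

## 5. CONCLUSION

For planar Gaussian mixtures with at least five components and generic means, the distribution of distances determines the shape, whatever the weights and covariances. Differentiation matches the pairs of components, and two substitutions in isotropic coordinates supply the required facts about the means. With three or four components, generic means do not suffice, although generic means and covariances do, among mixtures with no more components. With two components, almost every mixture shares its distribution of distances with a mixture of a different shape.
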